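# When One Bit Beats Infinite Precision: Global Convergence and Stalling of the Factorized Kaczmarz Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** ORKA with low-rank matrix factorization estimates a rank-$r$ matrix from dithered one-bit samples by taking Kaczmarz steps on its two factors in turn. Its convergence was left open when it was introduced. We ask whether it would do better with unquantized measurements, and prove that it would do far worse. Consider Gaussian measurements of a large $N\times N$ matrix with a fixed spectrum, read in a single pass. From a random start, the one-bit algorithm converges to the true matrix. Its error after $t$ sweeps is $O(\lambda Nr/t)$, where $\lambda$ is the dither range, and we identify the asymptotic constant. With exact measurements, the same algorithm keeps a constant error for $N^{2-\varepsilon}$ sweeps. Alternation halves the admissible relaxation parameter, so the exact projection is critical. We show that every smaller relaxation converges globally, and that uniform dithering acts as a relaxation of exactly $2/3$.

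## I. Introduction

We study the bilinear feasibility problem

$$\text{find } L,W\in\mathbb R^{N\times r}\quad\text{such that}\quad b_j\big(\langle A_j,LW^\top\rangle-\tau_j\big)\ge0\quad\text{for all } j. \tag{1}$$

Here $b_j=\operatorname{sgn}(\langle A_j,X_\star\rangle-\tau_j)$ are one-bit samples of a rank-$r$ matrix $X_\star$, and the $\tau_j$ are random thresholds. Eamaz, Yeganegi, Needell and Soltanalian [1, Algorithm 3] solve (1) with a factorized form of their one-bit aided randomized Kaczmarz algorithm (ORKA). It projects $W$ onto one constraint, projects $L$ onto another, and repeats. It keeps only the two factors and needs neither a step size nor a singular value decomposition. Its convergence rate is stated as an open problem in [1].

The algorithm has an obvious unquantized counterpart, which projects onto the equations $\langle A_j,LW^\top\rangle=\langle A_j,X_\star\rangle$. One would expect to analyze that version first and then pay a price for quantization. We show that the algorithm is efficient *because* its data are quantized.

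### A. Prior Art

One-bit low-rank sensing was studied by Foucart and Lynch [2]. The best guarantee known to us is due to Chen and Yuan [3]. Their projected gradient descent attains error $\widetilde O(rN/n)$ from $n$ bits, uniformly over the signal, and they give a lower bound of order $rN/n$. Each iteration uses all the data and a truncated singular value decomposition. For unstructured vectors, the $1/t$ decay of successive projections under dithered quantization goes back to Rangan and Goyal [4]; see also [5].

Among factorized methods, the closest result is that of Chandrasekher, Lou and Pananjady [6]. They analyze batch alternating minimization from a random start in rank one. With sign measurements, its error levels off at order $\sqrt{N/n}$ for batch size $n$. For unquantized data, convergence from a random start is known for rank-one alternating least squares [7], for gradient methods with small initialization and small steps [8], [9], and for a stochastic power-type iteration [10]. Tan and Vershynin [11] prove global convergence of Kaczmarz phase retrieval. None of these results covers full alternating projections.

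Several of our tools come from earlier work. Describing online learning by an equation for inner products, including a noise correction, is due to Saad and Solla [12]; a general limit theorem on bounded time intervals is in [13]. Our rate $\mu$ is an analogue of the Malthusian exponent of stochastic gradient descent for least squares [14]. Balance between the factors appears in [15] and determinant potentials in [10]. Averaging a logarithmic potential over long blocks is borrowed from stochastic persistence [16].

### B. Motivations and Contributions of the Paper

Limit theorems on bounded intervals do not decide our question. A random start needs an unbounded rescaled time to leave the saddle points, and the noise of a full Kaczmarz step is as large as its drift. Our results hold for every fixed rank and spectrum.

**1) Global convergence of factorized ORKA.** We answer the question left in [1] for a single pass over Gaussian samples, with a sharp asymptotic constant. To our knowledge, this is the first $1/n$ error rate for a factorized or single-pass method in one-bit low-rank sensing.

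**2) Stalling with exact measurements.** Without quantization, the error remains bounded below until nearly as many measurements have been used as the matrix has entries.

**3) The relaxation threshold.** Damping the exact step by any fixed factor $\theta<1$ restores global convergence, at a linear rate that we determine. The corresponding threshold for linear systems is $2$.

### C. Organization and Notations

Section II states the results. Section III reduces the algorithm to a recursion for Gram matrices, and Section IV gives the global and local estimates. Section V discusses limitations. The longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ its inner product. We write

$$X_\star=USV^\top,\qquad S=\operatorname{diag}(s_1,\dots,s_r),\qquad s_1\ge\dots\ge s_r>0,\qquad\|S\|\le1,$$

and put $p_\star=\operatorname{Tr}S$ and $\kappa=s_1/s_r$. The matrix $S$ is fixed and $N$ is large. Constants $c,C$ never depend on $N$, $\lambda$, $U$ or $V$, and $o(1)$ refers to $N\to\infty$. Expectation given the past at time $t$ is $\mathbb E_t$.

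## II. Factorized ORKA With and Without Quantization

### A. Problem Formulation

The sensing matrices have independent $\mathcal N(0,1)$ entries. The thresholds are independent and uniform on $[-\lambda,\lambda]$, with $\lambda\ge10\sqrt{r\log N}$. Given a sample and the current product $X=LW^\top$, the projection coefficient is

$$v=b\,\big(b\tau-b\langle A,X\rangle\big)^+\qquad\text{(one-bit rule)},$$

$$v=\theta\,\langle A,X_\star-X\rangle,\quad0<\theta\le1\qquad\text{(analog rule)}.$$

The analog rule with $\theta=1$ is the exact Kaczmarz projection.

**Algorithm 1.** Draw $L_0,W_0$ with independent $\mathcal N(0,1/(rN))$ entries. One *sweep* consists of the following two half-steps, each using a new sample:

1. $W\leftarrow W+v\,A^\top L/\|A^\top L\|^2$.
2. $L\leftarrow L+v\,AW/\|AW\|^2$.

Let $X_t$ be the product after $t$ sweeps, and put $e_t=\|X_\star-X_t\|$.

### B. Recovery Performance

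For $0<\theta<1$, let $\mu(\theta)$ be the unique root in $(0,s_r)$ of

$$\theta\sum_{i=1}^r\frac{s_i^2}{s_i-\mu}=p_\star. \tag{2}$$

**Theorem 1 (One-bit samples).** *For every $\eta\in(0,1)$ there are $C_\eta$ and $N_\eta$, depending only on $S$ and $\eta$, with the following property. For $N\ge N_\eta$, under the one-bit rule, there is an event $\mathcal G$ of probability at least $1-\eta$ on which $X_t\to X_\star$, and*

$$\mathbb E\{e_t\mathbb I_{\mathcal G}\}\le53\sqrt\kappa\,\frac{p_\star}{s_r}\,\frac{\lambda N}{t}\qquad\text{for all }t\ge C_\eta\lambda N\log N. \tag{3}$$

*On $\mathcal G$, every limit point of $\frac1{\log t}\sum_{i<t}e_i$ lies between $(1-\eta)\Lambda$ and $(1+\eta)\Lambda$, where*

$$\Lambda=\frac{\sqrt{2\pi}\,\lambda Np_\star}{\mu(2/3)}.$$

Since $p_\star/s_r\le\kappa r$, the bound (3) has the order $rN/n$, with $n=2t$, up to the factor $\kappa^{3/2}\lambda$. The last assertion says that $e_t\approx\Lambda/t$ in logarithmic average. For equal singular values, $\Lambda=3\sqrt{2\pi}\lambda Nr$.

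**Theorem 2 (Exact measurements).** *Fix $\varepsilon\in(0,1)$. Under the analog rule with $\theta=1$, with probability $1-o(1)$,*

$$e_t^2\ge s_rp_\star-\varepsilon\qquad\text{for all }t\le N^{2-\varepsilon}.$$

For equal singular values, $s_rp_\star=\|X_\star\|^2$, so the output is essentially no better than the zero matrix. After the same number of sweeps, the one-bit rule with $\lambda=10\sqrt{r\log N}$ has error $O(N^{-1+\varepsilon}\sqrt{\log N})$ in probability.

**Theorem 3 (Damped exact measurements).** *Fix $\theta,\eta\in(0,1)$. Under the analog rule, for all large $N$, there is an event $\mathcal G$ of probability at least $1-\eta$ such that*

$$\mathbb E\{e_t\mathbb I_{\mathcal G}\}\le\exp\Big(-\frac{\theta(1-\theta)s_r\,t}{4Np_\star}\Big)\qquad\text{for all }t\ge C_{\eta,\theta}N\log N.$$

*On $\mathcal G$, every limit point of $t^{-1}\log(1/e_t)$ is within a factor $1\pm\eta$ of $\theta\mu(\theta)/(Np_\star)$.*

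Theorems 1 and 3 are proved in Appendix E, and Theorem 2 in Appendix F.

## III. Dithering as Under-Relaxation

### A. Moments of a Half-Step

Write $E=X_\star-X$, $e=\|E\|$, $p=\|L\|^2$ and $q=\|W\|^2$. A one-bit constraint is violated when $\tau$ falls between $\langle A,X\rangle$ and $\langle A,X_\star\rangle$. In the absence of saturation, $v$ is then $\omega\langle A,E\rangle$ with $\omega$ uniform on $[0,1]$. The progress of a step is proportional to $\mathbb E\omega$ and its noise to $\mathbb E\omega^2$. The ratio of noise to progress is $2/3$.

We therefore treat both rules together, with the following parameters:

- One-bit rule: $\theta=2/3$, $h=e/(\lambda\sqrt{2\pi})$ and $\gamma=3$.
- Analog rule: $h=\theta$, $\gamma=2$ and, by convention, $\lambda=1$.

**Lemma 1.** *Let $p,q$ lie in a fixed compact subset of $(0,\infty)$, and let $\|X\|\le4\sqrt r$. For every $B\in\mathbb R^{N\times r}$ and fixed $j\ge1$, the increment $\Delta L$ of a half-step satisfies*

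$$\mathbb E\langle\Delta L,B\rangle=\frac h{Nq}\langle EW,B\rangle+O\Big(\frac{he\|B\|}{N^2}\Big), \tag{4}$$

$$\mathbb E\langle\Delta L,B\rangle^2=\frac{\theta h}{N^2q^2}\Big(e^2\|BW^\top\|^2+\gamma\langle EW,B\rangle^2\Big)+O\Big(\frac{he^2\|B\|^2}{N^3}\Big), \tag{5}$$

$$\mathbb E|\langle\Delta L,B\rangle|^j\le C_jh\Big(\frac{e\|B\|}N\Big)^j,\qquad\mathbb E\|\Delta L\|^j\le C_jh\Big(\frac e{\sqrt N}\Big)^j. \tag{6}$$

*The symmetric statements hold for $\Delta W$.*

The proof is in Appendix A. The analysis uses two conventions.

First, the algorithm commutes with the rescaling $(L,W)\mapsto(cL,W/c)$. We rescale initially and after every sweep so that $p=q$. This does not change $X_t$.

Second, call a half-step *wild* if it moves a factor by more than $N^{-1/4}$. By (6), this has probability at most $C_jhe^jN^{-j/4}$ for every $j$. We analyze the chain in which wild half-steps are skipped. By (6), it still satisfies Lemma 1. We will check that it coincides with Algorithm 1 with high probability.

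### B. The Gram Recursion

The state of the algorithm is summarized by $\Gamma=(P,Q,Y_1,Y_2)$, where

$$P=L^\top L,\qquad Q=W^\top W,\qquad Y_1=L^\top US^{1/2},\qquad Y_2=W^\top VS^{1/2}.$$

In particular, $e^2=\|S\|^2-2\langle Y_1,Y_2\rangle+\langle P,Q\rangle$. Put

$$\sigma=\frac{\theta e^2}{2p},\qquad H=Y_1Y_2^\top+Y_2Y_1^\top-PQ-QP.$$

By *the flow* we mean the solution of the system $\dot\Gamma=F(\Gamma)$ given by

$$\dot P=H+2\sigma Q,\quad\dot Q=H+2\sigma P,\quad\dot Y_1=Y_2S-QY_1,\quad\dot Y_2=Y_1S-PY_2. \tag{7}$$

Set $\bar P=(P+Q)/2$, $Y=(Y_1+Y_2)/2$, $D=P-Q$ and $Z=Y_1-Y_2$. Then (7) gives

$$\dot D=-2\sigma D,\qquad\dot Z=-ZS-QZ+DY_2, \tag{8}$$

$$\dot Y=YS-\bar PY+\tfrac14DZ,\qquad\dot p=\|S\|^2-\|\bar P\|^2+\tfrac14\|D\|^2-(1-\theta)e^2. \tag{9}$$

Time for the flow is measured by the *clock* $u_t=\sum_{i<t}w_i$, where $w_i=h_i/(Np_i)$.

Fix $\delta>0$ and $\alpha\in(1/4,1/2)$. Constants in Lemmas 2–4 may depend on both. Let $t_\delta$ be the first time with $e_t\le\delta$. Put $\sigma_0=\theta\delta^2/(384\sqrt r)$ and $\rho_0=\frac12\min\{\sigma_0,1/r\}$, and define the sets of states

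$$\mathcal K=\{p=q\le3\sqrt r,\ \ P,Q\succeq\tfrac12\rho_0I,\ \ e\ge\delta/4\},$$

$$\mathcal K_N=\{\Gamma\in\mathcal K:\ p\le2\sqrt r,\ \ P\succeq\rho_0I,\ \ \|D\|+\|Z\|\le C_1N^{-\alpha}\}.$$

The constant $C_1$ is chosen in Lemma 3. On $\mathcal K$ we have $c/(\lambda N)\le w_t\le C/N$.

**Lemma 2.** *If $\Gamma_t\in\mathcal K$, then*

$$\Gamma_{t+1}=\Gamma_t+w_tF(\Gamma_t)+\xi_{t+1}+O(w_t/N), \tag{10}$$

*where $\mathbb E_t\xi_{t+1}=0$ and $\mathbb E_t\|\xi_{t+1}\|^j\le C_jw_tN^{1-j}$. If also $\|Z_t\|=o(1)$, the $Y$-component of $\xi_{t+1}$ satisfies*

$$N\,\mathbb E_t\langle\xi^Y_{t+1},B\rangle^2=w_t\big(\Sigma_{\Gamma_t}(B)+o(1)\|B\|^2\big).$$

*Here $\Sigma_\Gamma$ is a quadratic form, continuous in $\Gamma$, with $\Sigma_\Gamma(B)\ge c\|B\|^2$ on $\mathcal K$.*

A *block of length $T$* runs the chain until its clock has advanced by at least $T$ or it has left $\mathcal K$.

**Lemma 3.**

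*(a) Fix $T$ and start a block in $\mathcal K$. With probability at least $1-N^{-3}$, the chain stays within $C_TN^{-\alpha}$ of the flow throughout the block.*

*(b) For a suitable $C_1$, the following holds with probability $1-o(1)$ from the random start, as long as $t<t_\delta$ and $u_t\le N$. The state lies in $\mathcal K_N$, no wild half-step occurs, and on every period of clock length at most $2$ the chain stays within $CN^{-\alpha}$ of the flow started at the beginning of that period.*

Both lemmas are proved in Appendix B.

## IV. Convergence Analysis

Throughout this section, $\theta<1$.

### A. Leaving the Saddle Points

Let $Y_{[k]}$ consist of the first $k$ columns of $Y$. Let $d_k=s_k-s_{k+1}$, with $s_{r+1}=0$, and let $\rho_1\ge\dots\ge\rho_r$ be the eigenvalues of $\bar P$. Since $s^2-\rho^2\le2s(s-\rho)$, summation by parts in (9) gives

$$\dot p\le2\sum_{k=1}^rd_k\sum_{j\le k}(s_j-\rho_j)-(1-\theta)e^2+\tfrac14\|D\|^2. \tag{11}$$

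When $D=0$, the inner sum is a lower bound for the logarithmic growth rate of the volume spanned by $Y_{[k]}$. Since $p$ is bounded, a persistent error forces a weighted product of these volumes to grow exponentially. The volumes are bounded, so this cannot continue.

The difficulty is that a volume may vanish, or may be hidden by fluctuations of size $N^{-1/2}$. We therefore use the regularized potential

$$\Phi(Y)=\sum_{k=1}^rd_k\log\det\big(I+NY_{[k]}^\top Y_{[k]}\big).$$

On $\mathcal K$ it satisfies $0\le\Phi\le C\log N$.

**Lemma 4.** *There is a $T$ such that the following holds for all large $N$. Suppose that $\Gamma_0\in\mathcal K_N$ and that the flow from $\Gamma_0$ has $e\ge\delta/2$ on $[0,T]$. If $t_*$ is the end of the block of length $T$, then*

$$\mathbb E\big\{\Phi(Y_{t_*})\,\mathbb I_{(\Gamma_{t_*}\in\mathcal K)}\big\}\ge\Phi(Y_0)+1.$$

The proof is in Appendix C.

**Proposition 1.** *For all $\delta,\eta>0$ there is a $C$ such that, for large $N$, the following holds with probability at least $1-\eta$. We have $t_\delta\le C\lambda N\log N$, no wild half-step precedes $t_\delta$, and at time $t_\delta$ we have $p\le3\sqrt r$ and $\|D\|=o(1)$.*

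*Proof.* Run consecutive blocks of length $T$. Let $j_*$ index the first block whose initial state violates the hypotheses of Lemma 4. Optional stopping gives $\mathbb Ej_*\le C\log N$, so $j_*\le2C\eta^{-1}\log N$ with probability at least $1-\eta/2$.

Work on the event of Lemma 3(b). If block $j_*$ starts before $t_\delta$, its initial state lies in $\mathcal K_N$. Its flow must therefore reach $e<\delta/2$ within time $T$. By Lemma 3(a), $t_\delta$ then occurs in this block, except with probability $N^{-3}$.

Hence $u_{t_\delta}=O(\log N)$, and $w_t\ge c/(\lambda N)$ gives the bound on $t_\delta$. The remaining claims follow from Lemma 3(b), since one sweep changes $\Gamma$ by $O(N^{-1/4})$. ∎

### B. The Local Rate

Put $J_1=LL^\top/p$ and $J_2=WW^\top/q$, and measure the distance to a balanced solution by

$$\beta=e+\|J_1-USU^\top/p_\star\|+\|J_2-VSV^\top/p_\star\|.$$

The operator $\mathcal H(B)=USU^\top B+BVSV^\top$ has nonzero eigenvalues $s_i$ and $s_i+s_j$. For $\nu\in\{0,\mu(\theta)\}$, let $\mathcal R_\nu$ equal $(\mathcal H-\nu)^{-1}$ on the range of $\mathcal H$ and zero on its kernel. Define

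$$\mathcal V_\nu=\langle E,\mathcal R_\nu E\rangle,\qquad\chi(\nu)=\frac\theta{p_\star}\sum_i\frac{s_i^2}{s_i-\nu}.$$

Thus $\chi(0)=\theta$, and $\chi(\mu)=1$ by (2).

**Lemma 5.** *If $\beta$ is at most a small constant, then $\mathcal V_\nu\asymp e^2$ and $s_r\mathcal V_0\le e^2\le3s_1\mathcal V_0$. Over one sweep,*

$$\mathbb E_t\Delta\mathcal V_\nu=-\frac{2h}{Np_\star}\Big[\nu\mathcal V_\nu+\big(1-\chi(\nu)+O(\beta+N^{-1/4})\big)e^2\Big]. \tag{12}$$

*Moreover, the relative increment $x=\Delta\mathcal V_\nu/\mathcal V_\nu$ satisfies*

$$\mathbb E_t|\log(1+x)-x|+\mathbb E_t\log^2(1+x)\le Ch/N^2. \tag{13}$$

*The constants depend only on $S$ and $\theta$.*

The proof is in Appendix D.

## V. Discussion

Each half-step corrects the whole residual by moving only one factor. With exact data, the noise this creates cancels the progress. A uniformly placed threshold stops the step short, which gives global convergence without any tuning.

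The results concern a fixed signal, noiseless Gaussian measurements and a single pass. They do not cover repeated passes over a fixed sample or norm-weighted row selection. The constant in (3) is explicit, but $N_\eta$ and $C_\eta$ are not, so ranks growing with $N$ are not covered. Theorem 2 makes no claim beyond $N^{2-\varepsilon}$ sweeps.

## Appendix A: Proof of Lemma 1

Let $g=\langle A,E\rangle/e$, which is standard normal. Under both rules,

$$|v|\le e|g|,\qquad\Pr(v\ne0\mid A)\le Ch(1+|g|). \tag{14}$$

Write $\|AW\|^2=Nq(1+\zeta)$. Then $1+\zeta$ is a convex combination of $r$ variables distributed as $\chi_N^2/N$. Hence every fixed $L^j$ norm of $\zeta$ is $O(N^{-1/2})$, and every fixed moment of $(1+\zeta)^{-1}$ is bounded. With $B'=BW^\top$,

$$\langle\Delta L,B\rangle=\frac{v\langle A,B'\rangle}{Nq(1+\zeta)},\qquad\|\Delta L\|^2=\frac{v^2}{Nq(1+\zeta)}.$$

Now (6) follows from (14) and Hölder's inequality.

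Consider the one-bit rule. If $\langle A,X\rangle$ and $\langle A,X_\star\rangle$ both lie in $[-\lambda,\lambda]$, integration over $\tau$ gives

$$\mathbb E_\tau v=\frac{e^2g|g|}{4\lambda},\qquad\mathbb E_\tau v^2=\frac{e^3|g|^3}{6\lambda}.$$

The complementary event has probability at most $4N^{-3}$, and on it these expressions are upper bounds in absolute value. Decompose $B'$ along $E$ and its orthogonal complement. Using $\mathbb E|g|^3=4/\sqrt{2\pi}$, $\mathbb E|g|^5=4\,\mathbb E|g|^3$ and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\,v\langle A,B'\rangle=h\langle E,B'\rangle+O(he\|B'\|/N),$$

$$\mathbb E\,v^2\langle A,B'\rangle^2=\theta h\big(e^2\|B'\|^2+\gamma\langle E,B'\rangle^2\big)+O(he^2\|B'\|^2/N).$$

For the analog rule, both formulas hold without error terms.

It remains to remove the denominator. The numerator depends on $A$ only through its projection $A_0$ onto the span of $X$, $X_\star$ and $B'$. Since $A-A_0$ is independent of $A_0$,

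$$|\mathbb E(\zeta\mid A_0)|=\frac{\big|\|A_0W\|^2-\mathbb E\|A_0W\|^2\big|}{Nq}\le\frac{\|A_0\|^2+3}N.$$

For $i=1,2$, every fixed $L^j$ norm of $(1+\zeta)^{-i}-1+i\zeta$ is $O(1/N)$. Together with (14), these bounds show that replacing $1+\zeta$ by $1$ costs only the errors stated in (4) and (5). ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Summing (5) over the $N$ rows of $\Delta L$ gives

$$\mathbb E\,\Delta L^\top\Delta L=\frac{\theta he^2}{Nq^2}\,Q+O(h/N^2).$$

Also, $L^\top EW=Y_1Y_2^\top-PQ$ and $W^\top E^\top US^{1/2}=Y_2S-QY_1$. By (4), the mean increments of $P$ and $Y_1$ in an $L$-step are therefore

$$\frac h{Nq}\Big(H+\frac{\theta e^2}qQ\Big)\qquad\text{and}\qquad\frac h{Nq}(Y_2S-QY_1),$$

up to $O(h/N^2)$. The $W$-step is symmetric. By (6), the increments of $\Gamma$ have $j$th moments $O(hN^{-j})$.

The second half-step starts from a state at mean distance $O(1/N)$ from $\Gamma_t$. Near $\mathcal K$, the displayed means are Lipschitz in $\Gamma$ with constant $O(h/N)$. Evaluating them at $\Gamma_t$ thus costs $O(h/N^2)$. The rescaling is a smooth map that fixes the hyperplane $p=q$, and $F$ is tangent to this hyperplane. It therefore also changes the mean by $O(h/N^2)$. This proves (10).

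The same Lipschitz bound shows that the covariance between the two half-steps is $O(h/N^3)$. Rescaling by $c$ changes $Y$ by $(c-1)Z/2+O((c-1)^2)$, which is negligible when $\|Z\|=o(1)$. Apply (4) and (5) with the test matrix $US^{1/2}B^\top$, and likewise for $W$. This gives

$$\Sigma_\Gamma(B)=\frac\theta{4p}\Big[e^2\operatorname{Tr}\big(SB^\top(P+Q)B\big)+\gamma'\langle Y_2S-QY_1,B\rangle^2+\gamma'\langle Y_1S-PY_2,B\rangle^2\Big].$$

Here $\gamma'=\lim(\gamma-h/\theta)$ equals $3$ for the one-bit rule and $1$ for the analog rule. The first term is at least $c\|B\|^2$ on $\mathcal K$. ∎

*Proof of Lemma 3.* The Burkholder–Rosenthal inequality [17, Ch. 2] states that, for $j\ge2$, a martingale $M$ with increments $\xi_t$ and predictable variation $\langle M\rangle$ satisfies

$$\mathbb E\max_t|M_t|^j\le C_j\Big(\mathbb E\langle M\rangle^{j/2}+\sum_t\mathbb E|\xi_t|^j\Big).$$

For the partial sums of $\xi$ in a block, the right side is $O(N^{-j/2})$. Taking $j$ large, these sums are all at most $N^{-\alpha}$ with probability at least $1-N^{-3}$. Since $F$ is Lipschitz near $\mathcal K$, Gronwall's inequality gives (a).

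Near $\mathcal K$, the flow has the following properties while $e\ge\delta/8$ and $p\le3\sqrt r$, in which case $\sigma\ge\sigma_0$:

- By (8), $\frac d{du}\|D\|\le-2\sigma_0\|D\|$ and $\frac d{du}\|Z\|\le-s_r\|Z\|+C\|D\|$.
- By (9), $\dot p\le1-p^2/r+\|D\|^2/4$.
- By (7), $\dot P=2YY^\top-2P^2+2\sigma P+O(\|D\|+\|Z\|)$. Hence the smallest eigenvalue $\ell$ of $P$ has right derivative at least $2\ell(\sigma_0-\ell)-C(\|D\|+\|Z\|)$.

When $D$ and $Z$ are $o(1)$, it follows that $p$ decreases at a fixed rate above $\frac32\sqrt r$, and that $\ell$ increases at a fixed rate on $[\frac12\rho_0,\frac32\rho_0]$.

Initially, with probability $1-o(1)$, the state is within $CN^{-\alpha}$ of $(I/r,I/r,0,0)$. Run $N+1$ blocks of length $1$. With probability $1-o(1)$, the martingale bound holds in all of them. Before $t_\delta$, induction over the blocks then gives, at the start of each,

$$p\le\tfrac74\sqrt r,\qquad\ell\ge\tfrac54\rho_0,\qquad\|D\|+\|Z\|\le CN^{-\alpha}.$$

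Indeed, the strict inward drift and the contraction absorb the error $CN^{-\alpha}$ made in each block. Thus $\Gamma_t\in\mathcal K_N$ for a suitable $C_1$.

A period of clock length at most $2$ meets at most three blocks, so Gronwall's inequality applies to it as well. Finally, $\sum h_t\le CN^2$ up to clock time $N$, so the expected number of wild half-steps is $o(1)$. ∎

## Appendix C: Proof of Lemma 4

Fix $T\ge1$, to be chosen at the end. It suffices to consider a sequence $N\to\infty$ along which the admissible initial states converge.

Let $\mathcal T$ be the event of Lemma 3(a). By the flow estimates in Appendix B, on $\mathcal T$ the chain remains in $\mathcal K$ and has $\|D\|+\|Z\|=O(N^{-\alpha})$. Put

$$a_k=\sum_{t<t_*}w_t\sum_{j\le k}\big(s_j-\rho_j(t)\big).$$

Integrating (11), we have on $\mathcal T$

$$2\sum_kd_ka_k\ge\tfrac14(1-\theta)\delta^2T-3\sqrt r-o(1). \tag{15}$$

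We show that the fluctuations cost at most a constant independent of $T$.

*Step 1: The accumulated noise is asymptotically Gaussian.* On $\mathcal T$, equations (9) and (10) give

$$Y_{t+1}=(I-w_t\bar P_t)\,Y_t\,(I+w_tS)+\xi^Y_{t+1}+O(w_tN^{-2\alpha}).$$

Let $\Psi_0=\Theta_0=I$, and define

$$\Psi_{t+1}=(I-w_t\bar P_t)\Psi_t,\qquad\Theta_{t+1}=\Theta_t(I+w_tS).$$

These matrices are predictable. They and their inverses have operator norm at most $\exp(CT)$. Since $2\alpha>1/2$, on $\mathcal T$ we have

$$\widetilde B:=\sqrt N\,\Psi_{t_*}^{-1}Y_{t_*}\Theta_{t_*}^{-1}=\sqrt N\,Y_0+G_N+o(1),\qquad G_N=\sqrt N\sum_{t<t_*}\Psi_{t+1}^{-1}\xi^Y_{t+1}\Theta_{t+1}^{-1}.$$

The processes $\Gamma$, $\Psi$ and $\Theta$ converge uniformly in probability to deterministic functions of the clock. By Lemma 2, the predictable variation of $\langle G_N,B\rangle$ converges in probability to

$$\int_0^T\Sigma_{\Gamma(u)}\big(\Psi(u)^{-\top}B\,\Theta(u)^{-1}\big)\,du\ \ge\ c_0\|B\|^2.$$

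The lower bound uses only $u\le1$, so $c_0$ does not depend on $T$.

The conditional fourth moments of the increments sum to $O(1/N)$, which gives the Lindeberg condition. By the martingale central limit theorem [17, Corollary 3.1], $G_N$ converges in law to a centered Gaussian matrix $G$ with covariance at least $c_0I$. The second moments are bounded, so the convergence also holds in the Wasserstein-1 distance.

*Step 2: Growth of determinants.* For an $r\times k$ matrix $B$,

$$\det(\epsilon I+B^\top B)=\sum_{j=0}^k\epsilon^{k-j}\|{\wedge^j}B\|^2,$$

where $\wedge^jB$ is the matrix of $j\times j$ minors. Take $B=\sqrt N\,(Y_{t_*})_{[k]}$. Since $\Theta$ is diagonal, $B$ is obtained from $\widetilde B_{[k]}$ by multiplying on the left by $\Psi_{t_*}$ and on the right by the leading $k\times k$ block of $\Theta_{t_*}$.

The smallest singular value of $\wedge^k(I-w_t\bar P_t)$ is $\prod_{j\le k}(1-w_t\rho_j(t))$. Hence

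$$\|{\wedge^k}B\|\ge\exp(a_k-o(1))\,\|{\wedge^k}\widetilde B_{[k]}\|.$$

For $j<k$ we have $\|{\wedge^j}B\|\ge\exp(-CT)\|{\wedge^j}\widetilde B_{[k]}\|$. Also, $a_k\le CT$. Choose $\epsilon=\exp(-C'T)$ with $C'$ large, and let $f(B)=\log\det(\epsilon I+B^\top B)$. Comparing the two expansions term by term gives

$$\log\det(I+B^\top B)\ge2a_k-1+f(\widetilde B_{[k]}). \tag{16}$$

*Step 3: The cost of Gaussian noise.* We claim that, for every deterministic $r\times k$ matrix $B_0$,

$$\mathbb Ef(B_0+G_{[k]})\ge\log\det(I+B_0^\top B_0)-C_0, \tag{17}$$

where $C_0$ depends only on $r$ and $c_0$.

Write $G_{[k]}$ as the square root of its covariance applied to a standard normal vector $g\in\mathbb R^{rk}$. Then

$$\pi(g)=\det\big((B_0+G_{[k]})^\top(B_0+G_{[k]})\big)$$

is a nonnegative polynomial of degree at most $2r$, and $f\ge\log\pi$. The Carbery–Wright inequality [18] states that a nonzero polynomial of degree at most $d$ satisfies

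$$\Pr\big(|\pi(g)|\le y\,\|\pi\|_{L^2}\big)\le Cd\,y^{1/d}\qquad(y>0).$$

Integrating this bound, and using the equivalence of norms on a finite-dimensional space of polynomials, gives

$$\mathbb E\log\pi(g)\ge\log\sup_{\|z\|\le1}\pi(z)-C_r.$$

The image of the unit ball contains every perturbation of norm at most $\sqrt{c_0}$. One such perturbation raises each singular value of $B_0$ by $\sqrt{c_0/k}$. The supremum is therefore at least $c\det(I+B_0^\top B_0)$, which proves (17).

*Step 4: Conclusion.* The function $f$ is Lipschitz, with a constant depending only on $r$ and $\epsilon$. By Step 1, we may replace $G_N+o(1)$ by $G$ in its expectation at a cost $o(1)$, uniformly in $Y_0$. Inserting or removing $\mathbb I_{\mathcal T}$ also costs $o(1)$, because $\Pr(\mathcal T^c)\le N^{-3}$ and

$$\big|f\big((\sqrt NY_0+G_N)_{[k]}\big)\big|\le C_T(\log N+\|G_N\|).$$

Combining (15)–(17), and using $\sum_kd_k\le1$, we obtain

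$$\mathbb E\{\Phi(Y_{t_*})\mathbb I_{\mathcal T}\}\ge\Phi(Y_0)+\tfrac14(1-\theta)\delta^2T-3\sqrt r-1-C_0-o(1).$$

Since $C_0$ does not depend on $T$ or on the sequence, a large fixed $T$ proves the lemma. ∎

## Appendix D: Proof of Lemma 5

For small $\beta$, the $r$th eigenvalues of $J_1$ and $J_2$ are bounded below. Thus $c\sqrt{pq}\le\|X\|\le\sqrt{pq}$, so $p=q\asymp1$ and Lemma 1 applies.

Write $X$ in blocks relative to $U$, $V$ and their orthogonal complements. Its rank is $r$, so $X_{22}=X_{21}X_{11}^{-1}X_{12}=O(e^2)$. The component of $E$ in the kernel of $\mathcal H$ is therefore $O(e^2)$. This gives the comparisons between $\mathcal V_\nu$ and $e^2$.

A half-step changes $\mathcal V_\nu$ by

$$-2\langle\mathcal R_\nu E,\Delta X\rangle+\langle\Delta X,\mathcal R_\nu\Delta X\rangle.$$

We first evaluate both half-steps at the current state. By (4), their mean increments of $X$ sum to

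$$\frac hN\big(J_1E+EJ_2+O(e/N)\big)=\frac h{Np_\star}\big(\mathcal HE+O((\beta+N^{-1})e)\big).$$

Moreover, $\langle\mathcal R_\nu E,\mathcal HE\rangle=\nu\mathcal V_\nu+e^2-O(e^4)$. This determines the linear terms.

For the quadratic term of the $L$-step, (5) gives, for every unit matrix $B$,

$$\mathbb E\langle\Delta X,B\rangle^2=\frac{\theta h}{N^2}\big(e^2\|BJ_2\|^2+\gamma\langle EJ_2,B\rangle^2\big)+O(he^2/N^3).$$

Sum this over an eigenbasis of the range of $\mathcal H$, weighted by the eigenvalues of $\mathcal R_\nu$. Let $V_i$ be the $i$th column of $V$. For each $i$, there are $N-r$ basis matrices $yV_i^\top$ with $y\perp U$. Each has weight $(s_i-\nu)^{-1}$ and satisfies $\|BJ_2\|^2=s_i^2/p_\star^2+O(\beta)$.

Over all other basis matrices, $\sum\|BJ_2\|^2\le r\|J_2\|^2\le r$. The $\gamma$-terms and the remainders sum to $O(he^2/N^2)$. The quadratic term therefore has mean

$$\frac{he^2}{Np_\star}\big(\chi(\nu)+O(\beta+N^{-1})\big).$$

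The $W$-step contributes the same amount.

Between the half-steps, $E$ and $h$ change by a relative amount $O(N^{-1/2})$ in every fixed $L^j$, and $\beta$ changes by $O(N^{-1/4})$. Evaluating the second half-step at its actual starting state thus stays within the error in (12). This proves (12).

By (6), $\mathbb E_tx^2\le Ch/N^2$. Taylor's formula then gives (13) on the event $x\ge-1/2$, whose complement has probability at most $Ch/N^2$.

To handle that complement, note that an $L$-step changes $X$ by a multiple of $AJ_2$. Let $\Pi$ project onto the column space of $E$, which has dimension at most $2r$. The new error $e_+$ is at least the distance from $E$ to the line spanned by $AJ_2$. Hence

$$e_+^2\ge\frac{e^2}{1+R},\qquad R=\frac{\|\Pi AJ_2\|^2}{\|(I-\Pi)AJ_2\|^2}\,\mathbb I_{(v\ne0)}.$$

The ratio is $O(1/N)$ in every fixed $L^j$, so (14) gives $\mathbb ER^2\le Ch/N^2$. The $W$-step has an analogous variable $R'$. On the event $x<-1/2$,

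$$\log2\le|\log(1+x)|\le C+R+R'.$$

Consequently, both terms of (13) contribute $O(h/N^2)$ on this event. ∎

## Appendix E: Proofs of Theorems 1 and 3

We choose a small $\beta_0$, then a small $\delta$, and finally a large $N$. The constants written $C$ below do not depend on $\delta$. Condition on the event of Proposition 1, applied with $\eta/2$.

*Entry.* We have $(LL^\top)^2=XX^\top+LDL^\top$, and a symmetric identity for $W$. Positive semidefinite matrices satisfy

$$\|B_1^{1/2}-B_2^{1/2}\|_{\rm op}\le\|B_1-B_2\|_{\rm op}^{1/2}.$$

The matrices involved have rank at most $r$, so $\beta\le C\sqrt\delta$ at time $t_\delta$. Let $t^\dagger$ be the first subsequent time with $\beta>\beta_0$.

*Confinement.* Put $z=\sqrt{\mathcal V_0}$. By (12) and concavity, for $t_\delta\le t<t^\dagger$,

$$\mathbb E_tz_{t+1}\le z_t-\frac{(1-\theta)s_r}{2Np_\star}\,h_tz_t. \tag{18}$$

Thus the stopped process $z$ is a nonnegative supermartingale, and

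$$\mathbb E\sum_{t_\delta\le t<t^\dagger}\frac{h_te_t}N\le C\delta. \tag{19}$$

The map $L\mapsto LL^\top/\|L\|^2$ has bounded first and second derivatives when $\|L\|\asymp1$. By (4) and (6), the increments of $J_1$ and $J_2$ have conditional means and second moments of size $O(he/N)$. By (19) and Doob's inequality, their expected maximal displacement up to $t^\dagger$ is at most $C\sqrt\delta$.

Together with the maximal inequality for $z$, this gives $\Pr(t^\dagger<\infty)\le C\sqrt\delta/\beta_0$. By (19), the expected number of wild half-steps before $t^\dagger$ is $o(1)$.

Let $\mathcal G$ be the event that the conclusion of Proposition 1 holds, that $t^\dagger=\infty$, and that no wild half-step occurs. For small $\delta$, it has probability at least $1-\eta$. Almost surely on $\mathcal G$, the sequence $z_t$ converges and $\sum h_te_t<\infty$. Hence $e_t\to0$.

*Finite-time bounds.* Let $\bar z_t$ be the expectation of $z_t\mathbb I_{(t<t^\dagger)}$ given the past at time $t_\delta$. For the one-bit rule, $h\ge\sqrt{s_r}\,z/(\lambda\sqrt{2\pi})$. By (18) and Jensen's inequality,

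$$\bar z_{t+1}\le\bar z_t-c_1\bar z_t^2,\qquad c_1=\frac{s_r^{3/2}}{6\sqrt{2\pi}\,\lambda Np_\star}.$$

It follows that $\bar z_t\le1/(c_1(t-t_\delta))$. Choose $C_\eta$ so that $t\ge2t_\delta$ in (3). Since $e\le\sqrt{3s_1}\,z$ and $12\sqrt{6\pi}<53$, we obtain (3).

For the analog rule, $h=\theta$. Iterating (18) gives the bound in Theorem 3, since the prefactor $\sqrt{3\kappa}\,\delta$ is at most $1$.

*Asymptotic constants.* Apply (12) and (13) with $\nu=\mu$. Before $t^\dagger$,

$$\log\mathcal V_\mu(t)=\log\mathcal V_\mu(t_\delta)-\frac{2\mu+O(\beta_0+N^{-1/4})}{Np_\star}\sum_{t_\delta\le i<t}h_i+M_t.$$

Here $M$ is a martingale whose predictable variation is at most $CN^{-2}\sum h_i$.

If $\sum h_i$ were finite, then $\log\mathcal V_\mu$ would remain bounded, contradicting $e_t\to0$. So the sum diverges on $\mathcal G$, and the martingale strong law gives $M_t/\sum_{i<t}h_i\to0$. Given $\eta'>0$, take $\beta_0$ small and $N$ large. Then, for all large $t$,

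$$\frac{\log(1/e_t)}{\sum_{i<t}h_i}\in[1-\eta',1+\eta']\cdot\frac\mu{Np_\star}. \tag{20}$$

For $h_i=\theta$, this completes the proof of Theorem 3.

For the one-bit rule, put $y_t=\Lambda^{-1}\sum_{i<t}e_i$. Then (20) reads

$$\exp(-(1+\eta')y_t)\le\Lambda\,(y_{t+1}-y_t)\le\exp(-(1-\eta')y_t).$$

The increments of $\exp((1+\eta')y_t)$ are thus bounded below by a positive number, and those of $\exp((1-\eta')y_t)$ are bounded above. Every limit point of $y_t/\log t$ therefore lies in $[(1+\eta')^{-1},(1-\eta')^{-1}]$. Taking $\eta'=\eta/2$ proves Theorem 1. ∎

## Appendix F: Proof of Theorem 2

Here $\theta=1$. Take $\delta=s_r/2$, and choose $\alpha\in(1/4,1/2)$ with $2\alpha>1-\varepsilon$. We work on the event of Lemma 3(b). In $\mathcal K$, a run of $N^{2-\varepsilon}$ sweeps advances the clock by at most $u_{\max}=CN^{1-\varepsilon}$.

The expressions for $e^2$, $\dot{\bar P}$ and $\dot Y$ contain no terms linear in $(D,Z)$. On $\mathcal K_N$, they therefore agree up to $O(N^{-2\alpha})$ with those of the *balanced flow*

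$$\dot P=2YY^\top-2P^2+2\sigma P,\qquad\dot Y=YS-PY,\qquad2p\sigma=e^2=\|S\|^2-2\|Y\|^2+\|P\|^2.$$

In this appendix, $P$ stands for $\bar P$ and dots refer to the balanced flow. The tracking statement in Lemma 3(b) also holds for this flow.

*Step 1: A minimum principle.* Define

$$K=Y^\top P^{-1}Y,\qquad M=S-K,\qquad m=\text{the smallest eigenvalue of }M.$$

Since $K\succeq0$, we have $m\le s_r$. Differentiation gives $\dot K=SK+KS-2K^2-2\sigma K$, that is,

$$\dot M=-K(M-\sigma I)-(M-\sigma I)K. \tag{21}$$

Write $P^{-1/2}Y=OK^{1/2}$ with $O$ orthogonal, and put $\widetilde P=O^\top PO$. Then $\|Y\|^2=\langle\widetilde P,K\rangle$, and so

$$2p\sigma=e^2=\|S-\widetilde P\|^2+2\langle\widetilde P,M\rangle. \tag{22}$$

Near $\mathcal K$, the matrix $\widetilde P$ is uniformly positive definite and has trace $p$. Hence

$$\sigma-m\ge c\,\|M-mI\|. \tag{23}$$

Completing the square in (22) also gives, for $m\ge0$,

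$$e^2\ge\|S-\widetilde P-mI\|^2+2mp_\star-rm^2\ge mp_\star. \tag{24}$$

Every unit eigenvector $y$ of $M$ with eigenvalue $m$ satisfies $y^\top Ky\ge s_r-m$. By (21), the right derivative of $m$ therefore obeys

$$\dot m\ge2(\sigma-m)(s_r-m)\ge0. \tag{25}$$

Initially $m=s_r-o(1)$, so by (24) and (25) the flow stalls. It remains to show that the fluctuations cannot lower $m$ appreciably by clock time $u_{\max}$. Since $m$ is not smooth, we construct a smooth monotone function.

*Step 2: A smooth barrier.* Let $\varepsilon_1=\min\{\varepsilon/(3p_\star),s_r/4\}$, and set

$$\bar m=\frac{\langle S,M\rangle}{p_\star},\qquad\widetilde M=M-\bar mI,\qquad x=\|\widetilde M\|,\qquad y=\|\widetilde P-S+\widetilde M\|.$$

Since $\langle S,\widetilde M\rangle=0$, equation (22) gives $\sigma-\bar m=(y^2-x^2)/(2p)$.

Consider the region $\mathcal U=\{x\le x_0,\ \bar m\le s_r-\varepsilon_1/2\}$, where $x_0\le\varepsilon_1/4$. In this region $K_{ii}\ge\varepsilon_1/4$. By (21),

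$$\dot K_{ii}=2K_{ii}(M_{ii}-\sigma)-2\sum_{j\ne i}M_{ij}^2.$$

It follows that

$$-\frac d{du}\sum_is_i\log K_{ii}\ge2p_\star(\sigma-\bar m)=\frac{p_\star}p\,(y^2-x^2). \tag{26}$$

Next, substituting $K=S-\bar mI-\widetilde M$ in (21) gives

$$\dot M_{ij}=-(s_i+s_j-2\bar m)\widetilde M_{ij}+O(x^2+y^2).$$

Using $\langle S,\widetilde M\rangle=0$ again, we obtain

$$\frac d{du}\operatorname{Tr}(S\widetilde M^2)=\sum_{i,j}(s_i+s_j)\widetilde M_{ij}\dot M_{ij}\le-2s_r\varepsilon_1x^2+Cx_0(x^2+y^2). \tag{27}$$

Choose first $C_2$ large and then $x_0$ small. By (26) and (27), the function

$$\Xi=-\sum_is_i\log K_{ii}-C_2\operatorname{Tr}(S\widetilde M^2)$$

satisfies $\dot\Xi\ge0$ on $\mathcal U\cap\mathcal K$. It has bounded derivatives in a neighborhood of this set.

Apply Taylor's formula to $\Xi$ along (10), summing over the times $t<\min\{t_\delta,N^{2-\varepsilon}\}$ at which $\Gamma_t\in\mathcal U\cap\mathcal K_N$. There are three error terms:

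- The drift errors total $O(u_{\max}N^{-2\alpha})=o(1)$.
- The absolute second-order terms have expected sum $O(u_{\max}/N)=o(1)$.
- The martingale has variance $O(u_{\max}/N)=o(1)$.

By the Markov and Doob inequalities, with probability $1-o(1)$, the function $\Xi$ decreases by at most $o(1)$ over every period that the chain spends in $\mathcal U\cap\mathcal K_N$ before that time.

*Step 3: A descent must cross the barrier.* Put $m_1=s_r-\varepsilon_1$ and $m_2=m_1-\varepsilon_2$, where $0<\varepsilon_2\le\varepsilon_1$ is chosen below. While $m>m_2$, inequality (24) gives

$$e^2\ge(s_r-2\varepsilon_1)p_\star-o(1).$$

This exceeds both $s_rp_\star-\varepsilon$ and $\delta^2$ by a fixed margin. Since a sweep changes $\Gamma$ by $o(1)$, the chain remains in $\mathcal K_N$ up to and including the first time $t_2$ with $m\le m_2$. It suffices to rule out $t_2\le N^{2-\varepsilon}$.

Suppose that $t_2\le N^{2-\varepsilon}$, and let $t_1$ be the last earlier time with $m\ge m_1$. By (25) and Lemma 3(b), $m$ loses only $o(1)$ per unit of clock. The clock length of $[t_1,t_2]$ therefore tends to infinity.

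Take any subperiod of clock length $1+o(1)$, and follow the balanced flow from its start. Along this flow, $m\le m_1+o(1)$, and $m$ increases by at most $\varepsilon_2+o(1)$. By (25),

$$\int(\sigma-m)\,du\le C(\varepsilon_2+o(1)),$$

where $C$ does not depend on $\varepsilon_2$. The integrand is nonnegative and Lipschitz in $u$, so it is at most $C\sqrt{\varepsilon_2}$ throughout. By (23), a small $\varepsilon_2$ ensures that the chain lies in $\mathcal U$ during all of $[t_1,t_2]$.

Over the first and the last such subperiods, the net change of $m$ along the chain is negative, by the choice of $t_1$ and $t_2$. The same argument then gives $\sigma-m=o(1)$ there. Hence $M=m_1I+o(1)$ at time $t_1$, and $M=m_2I+o(1)$ at time $t_2$. Consequently,

$$\Xi(t_2)-\Xi(t_1)=-\sum_is_i\log\frac{s_i-m_2}{s_i-m_1}+o(1)\le-c.$$

By Step 2, this has probability $o(1)$. ∎
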